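# Differentiating Through Ano: A Sharp Transition to Chaos in Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimizer that tracks a moving target should forget where it started. We ask whether Ano, which multiplies the sign of the momentum by the magnitude of the normalized gradient, forgets an infinitesimal change to its initialization. On strongly convex quadratics, with long averaging windows and small learning rates, Ano's iterates settle near the minimizer. Their derivatives, however, are governed by an explicit nonsymmetric reweighting of the Hessian, which can be unstable. For linear regression with $n$ examples, $d$ Gaussian features and symmetric label noise, the transition is sharp: perturbations decay exponentially when $d/n$ stays below $8/(3\pi)\approx0.849$, and grow exponentially when it stays between that value and 1. Lowering the learning rate does not remove the instability. Even when perturbations decay, backpropagation through Ano can return a hypergradient of the wrong sign. Adam has neither failure in the same regime.

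## 1 Introduction

Ano was proposed for noisy, drifting objectives such as those of deep reinforcement learning (Anonymous, 2027; see also Kegreisz, 2025). Its central argument concerns averages. Under heavy noise, Ano's expected step along the true gradient is about three times Adam's, so its mean trajectory responds faster to a displaced target.

We study the response of an individual run. Fix the minibatches, perturb the initialization or the objective, and differentiate the iterates. This derivative measures how quickly training forgets, and it is what unrolled hyperparameter optimization and meta-gradient methods compute (Maclaurin et al., 2015; Xu et al., 2018). For SGD on strongly convex losses, it approaches the derivative of the minimizer (Iutzeler et al., 2024).

For Ano the two responses separate. Most of its expected progress comes from changing the probability that the momentum is positive, and a derivative along one run does not see this effect. The derivative sees the factor $|g|$. This factor contracts perturbations when gradient and momentum agree and expands them when they disagree. We determine which effect wins.

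**Contributions.**

- **We identify the matrix that governs derivatives through Ano.** It gives their exponential rate and, when it is stable, the limiting hypergradient. The result covers the actual update, including its uncapped Active Contraction Accumulator (ACA) and bias correction (Section 2).
- **We exhibit two failures in one dimension.** Skewed noise can make derivatives explode, and symmetric noise can make a hypergradient point the wrong way (Section 2.3).
- **We locate the transition to chaos in linear regression.** With symmetric label noise, three features are necessary and sufficient for instability to be possible. For Gaussian designs the threshold is $d/n=8/(3\pi)$ (Section 3).

## 2 What Differentiation Through Ano Sees

**Notation.** Vector operations are coordinatewise, and matrix norms are operator norms. Set
$$\alpha_1=1-\beta_1,\qquad \alpha_2=1-\beta_2,\qquad \tau=\sqrt{\alpha_1/(1+\beta_1)},\qquad t_k=\sum_{j\le k}\eta_j.$$
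We write $\lambda(M)$ for the smallest real part of an eigenvalue of $M$. Without weight decay, Ano starts from $m_0=v_0=0$ and iterates
$$m_k=\beta_1m_{k-1}+\alpha_1g_k,\qquad v_k=\beta_2v_{k-1}+\alpha_2\operatorname{sign}(g_k^2-v_{k-1})\,g_k^2,$$
$$x_k=x_{k-1}-\eta_ku_k,\qquad u_k=\frac{|g_k|\operatorname{sign}(m_k)}{\sqrt{\hat v_k}+\varepsilon},\qquad \hat v_k=\frac{v_k}{1-\beta_2^k},$$
where $\varepsilon>0$.

**Assumption 2.1 (Noisy quadratic).** The gradient is $g_k=H_kx_{k-1}+\xi_k+\theta\zeta_k$, with $\theta\in\mathbb R$ a hyperparameter. The samples $(H_k,\xi_k,\zeta_k)\in\mathbb R^{d\times d}\times\mathbb R^d\times\mathbb R^d$ are i.i.d. and bounded. The matrix $\bar H=\mathbb EH$ is symmetric positive definite, and $\mathbb E\xi=0$. Given $H$, each coordinate $\xi_i$ has a density bounded by a fixed constant.

The minimizer is $x^\star(\theta)=-\theta\bar H^{-1}\mathbb E\zeta$. We run the algorithm at $\theta=0$ and study
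$$J_k=\partial x_k/\partial x_0,\qquad T_k=\partial x_k/\partial\theta .$$
Almost surely no sign is ever evaluated at zero. These are therefore ordinary derivatives, and automatic differentiation computes them exactly.

By translation equivariance, the derivative of $x_k$ with respect to a shift of the whole problem is $I-J_k$. Following an infinitesimal move of the target thus requires $J_k\to0$. We call a run *chaotic* if it stays near the minimizer while $\|J_k\|$ grows exponentially in $t_k$.

### 2.1 Sign Flips Move the Iterates but Not Their Derivatives

Lemma B.5 of Anonymous (2027) splits Ano's progress constant into a smooth part and a boundary term caused by the jump of $\operatorname{sign}(m_k)$. For Gaussian noise and a frozen denominator, these evaluate to
$$\frac2\pi\arccos\beta_1\qquad\text{and}\qquad\frac{2\beta_1}{\pi\tau}.$$
At the default $\beta_1=0.92$ they are $0.26$ and $2.87$. Only the first is visible along a run. In general it also weights the samples differently from the loss.

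### 2.2 The Effective Hessian

**Definition 2.2.** Let $\sigma_i^2=\mathbb E\xi_i^2$ and $y_i=\mathbb E[\xi_i|\xi_i|]/\mathbb E|\xi_i|$. Let $v_i^\star$ be the unique solution of $v=\mathbb E[\xi_i^2\operatorname{sign}(\xi_i^2-v)]$. Define
$$W=\operatorname{diag}\left(\frac{|\xi_i|-y_i\operatorname{sign}\xi_i}{\sigma_i(\sqrt{v_i^\star}+\varepsilon)}\right),\qquad M=\mathbb E[WH],\qquad b=\mathbb E[W\zeta],\qquad \kappa=2\sqrt{\frac{\alpha_1}{\pi}}.$$
We call $M$ the *effective Hessian*.

**Theorem 2.3 (Derivatives through Ano).** *Fix a problem satisfying Assumption 2.1, together with $\varepsilon$, $x_0$ and $\delta>0$. There is $\gamma>0$ such that, whenever $0<\alpha_1\le\gamma$ and $0<\alpha_2\le\gamma\alpha_1$, the following holds for some $K<\infty$.*

*For every finite or infinite deterministic sequence of positive learning rates, with probability at least*
$$1-K\sum_k e^{-1/(K\eta_k)},\tag{1}$$
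*every $k$ with $t_k\ge K$ satisfies:*

1. $\|x_k\|\le\delta$.
2. $e^{-(\lambda(M)+\delta)\kappa t_k}\le\|J_k\|\le e^{-(\lambda(M)-\delta)\kappa t_k}$.
3. *If $\lambda(M)>0$, then $\|T_k+M^{-1}b\|\le\delta$.*

For a small constant learning rate $\eta$, the theorem covers $e^{1/(2K\eta)}$ steps. For $\eta_k=\eta/(k+2)^{3/4}$, it covers the entire infinite run. In both cases the probability tends to one as $\eta\to0$. Ano therefore forgets if $\lambda(M)>0$ and is chaotic if $\lambda(M)<0$.

**Proposition 2.4 (Adam).** *Theorem 2.3 holds for Adam with $\kappa=1$ and $W=\operatorname{diag}(1/(\sigma_i+\varepsilon))$. In that case $\lambda(M)>0$, and $-M^{-1}b$ is the true derivative $\mathrm dx^\star/\mathrm d\theta$.*

Adam's weights are deterministic and cancel from $M^{-1}b$. Ano's depend on both the sample and the coordinate.

### 2.3 Two Failures on a Parabola

Take $d=1$ and $H=1$, so all sample losses have the same curvature.

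**Skewed noise can cause chaos.** By Definition 2.2,
$$M<0\quad\Longleftrightarrow\quad\mathbb E[\operatorname{sign}\xi]\;\mathbb E[\xi|\xi|]>(\mathbb E|\xi|)^2 .$$
Let $\xi$ take the values $-100,1,183$ with probabilities $0.10,0.85,0.05$, and add independent uniform noise on $[-1,1]$. The mean is zero, the left side exceeds $540$, and the right side is $400$.

**Symmetric noise can reverse a hypergradient.** Let $\xi$ be uniform on $[-1,1]$ and $\zeta=|\xi|-7/12$. The minimizer has derivative $-\mathbb E\zeta=1/12$. Here $M>0$, and $T_k$ settles near
$$-\mathbb E[|\xi|\zeta]/\mathbb E|\xi|=-1/12.$$

## 3 Linear Regression: A Threshold at $8/(3\pi)$

In higher dimensions, chaos needs no skewness.

**Assumption 3.1 (Regression).** The design $A\in\mathbb R^{n\times d}$ has rank $d$ and nonzero entries. Each step draws one row $a$ uniformly and uses the loss $\frac12(a^\top x-e)^2$, with the true parameter placed at the origin. The label noise $e$ is drawn afresh and independently. It is symmetric and bounded, and has a bounded density.

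Then $H=aa^\top$, $\xi=-ea$ and $y_i=0$. With $\phi(s)=s|s|$ applied entrywise,
$$M=\frac1nD\,\phi(A)^\top A,\qquad D=\operatorname{diag}\left(\frac{\mathbb E|e|}{\sigma_i(\sqrt{v_i^\star}+\varepsilon)}\right).\tag{2}$$

### 3.1 Three Features Suffice

**Proposition 3.2.** *Under Assumption 3.1, $\lambda(M)>0$ whenever $d\le2$, whereas $\lambda(M)<0$ for*
$$A=\begin{pmatrix}1&1&1\\1&2&4\\1&4&9\end{pmatrix}.$$

### 3.2 Random Designs

**Theorem 3.3 (Sharp transition).** *Fix $\varepsilon$ and the label-noise law. Let the entries of $A$ be i.i.d. copies of a symmetric variable $a$ with a bounded density and an exponential moment. Put*
$$\rho^2=\frac{(\mathbb E|a|^3)^2}{\mathbb Ea^2\;\mathbb Ea^4}\in(0,1),$$
*and let $n\to\infty$ with $d/n\to\nu\in(0,1)$. There is $c>0$ such that, with probability tending to one over the design,*
$$\lambda(M)\ge c\quad\text{if }\nu<\rho^2,\qquad\qquad\lambda(M)\le-c\quad\text{if }\nu>\rho^2 .$$

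The threshold $\rho^2$ equals $8/(3\pi)$ for Gaussian features, $3/4$ for Laplace features and $15/16$ for uniform features. The true Hessian has a bounded condition number on both sides, and Adam forgets on both sides.

**Where the threshold comes from.** The entries of $\phi(A)$ and $A$ have correlation $\rho$. For correlated complex Gaussian factors, the limiting spectrum of the normalized product is an ellipse with leftmost point $(\rho-\sqrt\nu)(1-\rho\sqrt\nu)$ (Akemann et al., 2021). This predicts the threshold. To prove it, we must also handle the nonlinear dependence in (2), the data-dependent factor $D$, and the possibility of a single unstable outlier.

| Result | Object | Regime |
|---|---|---|
| Theorem 2.3 | Ano with the exact ACA | $\alpha_1$, $\alpha_2/\alpha_1$ and learning rates small |
| Proposition 2.4 | Adam | same |
| Proposition 3.2 | effective Hessian | fixed designs |
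| Theorem 3.3 | effective Hessian | large random designs |

*Table 1: Scope of the results.*

## 4 Related Work

**Ano.** Anonymous (2027) analyzes expected progress, burst recovery, and stationarity of a capped, scheduled variant. Its smooth and boundary terms are our starting point. Neither that work nor Kegreisz (2025) studies derivatives of the training trajectory.

**Differentiating through optimizers.** Convergence of the derivatives of iterative methods goes back to Gilbert (1992). The closest result is that of Iutzeler et al. (2024) for SGD. It is also known that pathwise gradients miss discontinuities (Suh et al., 2022) and explode in chaotic systems (Metz et al., 2021). Theorem 2.3 decides which of these happens for Ano and computes the bias or the growth rate.

**Instability in optimization.** Kong & Tao (2020) obtain chaos from learning rates that are large relative to the fine structure of the loss. Loh et al. (2026) observe it for RMSProp beyond its stability threshold. Here it occurs on quadratics at arbitrarily small learning rates. A matrix resembling (2), with $\operatorname{sign}$ in place of $\phi$, governs signed-regressor LMS (Sethares et al., 1988). There the iterates themselves become unstable.

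**Techniques.** Our averaging argument uses the perturbed-state method (Kushner & Yin, 2003). The determinant comparison follows the strategy of Tao & Vu (2010), with Lindeberg replacement as in Chatterjee (2006). The Fock-space factorization is in the spirit of Lehner (1999).

## 5 Limitations

**The hyperparameter regime is asymptotic.** The constant $\gamma$ depends on the problem, and in regression the design is fixed before $\gamma$ is chosen. Ano's defaults have $\alpha_1=0.08$ and $\alpha_2/\alpha_1=0.125$. We do not certify the conclusions at those values, and we report no experiments.

**The model is restricted.** We assume quadratic losses and bounded noise. The threshold concerns single-example gradients with fresh label noise, and minibatching changes $M$. The critical case $\nu=\rho^2$ is not treated.

**The perturbations are infinitesimal.** Finite perturbations also trigger sign flips, and the iterates remain near the minimizer throughout.

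## 6 Conclusion

Ano's mean response and its response along a single run follow different matrices. The second can be unstable on well-specified linear regression, and for large Gaussian designs this begins at $8/(3\pi)$ features per example. Successful training with Ano therefore does not imply that derivatives through that training are reliable.

## A Appendix Roadmap

Appendix B proves Theorem 2.3 and Proposition 2.4. Appendix C proves Proposition 3.2 and Theorem 3.3, and can be read independently of Appendix B.

## B Dynamics of the Derivatives

**Conventions.** The constants $C,c>0$, and those in $O(\cdot)$, depend only on the sample law, $\varepsilon$ and $x_0$. The constant $K$ may also depend on $\beta_1,\beta_2$ and the tolerances. Enlarging $K$ makes (1) vacuous unless $\bar\eta=\sup_k\eta_k$ is small. We therefore choose $\bar\eta$ last, as small as needed. We assume $\beta_2\ge\beta_1\ge2/3$, and $\mathcal F_k$ denotes the history through step $k$.

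Let $f(x)=\frac12x^\top\bar Hx$. Let $\mathcal B$ be a closed ball containing the unit neighborhood of $\{f\le f(x_0)+1\}$. We analyze the process whose gradients are evaluated at the projection of $x_{k-1}$ onto $\mathcal B$, and evaluate the averaged coefficients below at the same point. Its gradients are bounded. On the event in (1), the projection will turn out never to act, and derivatives are used only on that event.

### B.1 The Derivative Recursion

Set
$$R_k=[H_k\ \ \zeta_k],\qquad \mathbf M=[M\ \ b],\qquad \mathbf J_k=\begin{pmatrix}J_k&T_k\\0&1\end{pmatrix}.$$
A subscript $i$ on a matrix denotes its $i$th row. We pad $d\times(d+1)$ matrices with a zero last row when needed. With $\chi_k=\operatorname{sign}(g_k^2-v_{k-1})$, define
$$q_{k,i}=2\alpha_2\sum_{j\le k}\beta_2^{k-j}\chi_{j,i}g_{j,i}R_{j,i},$$
$$\Gamma_{k,i}=\frac1{\sqrt{\hat v_{k,i}}+\varepsilon}\left(\operatorname{sign}(g_{k,i}m_{k,i})R_{k,i}-\frac{u_{k,i}\,q_{k,i}}{2(1-\beta_2^k)\sqrt{\hat v_{k,i}}}\right).$$
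Checking both branches of the ACA gives $\alpha_2g_k^2\le v_k\le C$, as in Lemmas B.10–B.11 of Anonymous (2027). Hence
$$\|u_k\|,\ \|q_k\|\le C,\qquad\|\Gamma_k\|\le \frac{C\alpha_2^{-1/2}}{1-\beta_2^k}\le C\alpha_2^{-3/2}.\tag{3}$$

**Lemma B.1.** *While the projection is inactive, $\mathbf J_k=(I-\eta_k\Gamma_k')\mathbf J_{k-1}$ with $\|\Gamma_k'-\Gamma_k\|\le K\bar\eta$.*

*Proof.* The signs are locally constant. The chain rule therefore gives the formula for $\Gamma_k$, with each $R_{j,i}$ inside $q_{k,i}$ multiplied on the right by $\mathbf J_{j-1}\mathbf J_{k-1}^{-1}$.

Let $K_0$ exceed the last bound in (3) by one. Suppose inductively that $\|\Gamma_j'\|\le K_0$ for $j<k$. Then the inverses exist, and
$$\|\mathbf J_{j-1}\mathbf J_{k-1}^{-1}-I\|\le(1-K_0\bar\eta)^{-(k-j)}-1.$$
Summing against $\beta_2^{k-j}$ gives $\|\Gamma_k'-\Gamma_k\|\le K\bar\eta\le1$, which closes the induction. ∎

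### B.2 Averaging

For fixed $x\in\mathcal B$, let $g=g(x)=Hx+\xi$. Let
$$m=\alpha_1g+\alpha_1\sum_{j\ge1}\beta_1^jg^{(j)},$$
where the $g^{(j)}$ are independent copies of $g$. Each $g_i$ has density at most $C$. Consequently $\mathbb E|g_i|$ and $\sigma_i(x)^2=\operatorname{Var}g_i$ are at least $c$.

The function $\Psi_i(x,v)=\mathbb E[g_i^2\operatorname{sign}(g_i^2-v)]$ is continuous and nonincreasing in $v$, and is at least $\mathbb Eg_i^2-2v$. It thus has a unique fixed point $\bar v_i(x)\ge\mathbb Eg_i^2/3\ge c$. Define
$$w_i=(\sqrt{\bar v_i}+\varepsilon)^{-1},\qquad\bar q_i=2\mathbb E[\operatorname{sign}(g_i^2-\bar v_i)g_iR_i],$$
$$\bar u_i=w_i\mathbb E[|g_i|\operatorname{sign}m_i],\qquad\bar\Gamma_i=w_i\mathbb E[\operatorname{sign}(g_im_i)R_i]-\frac{\bar u_iw_i\bar q_i}{2\sqrt{\bar v_i}}.$$
All four are bounded by $C$.

The probability that $|g_i|$ lies within $s$ of any given threshold is $O(s)$. It follows in turn that $\Psi_i$, $\bar v_i$, $\bar q_i$ and $\mathbb E[\operatorname{sign}(g_i)R_i]$ are $C$-Lipschitz in $x$. Since $m_i$ has density at most $C/\alpha_1$, the functions $\bar u$ and $\bar\Gamma$ are $K$-Lipschitz.

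**Lemma B.2.** *For every $\varpi>0$, with probability at least (1) for a suitable $K$, we can write*
$$(u_k,\Gamma_k)=(\bar u,\bar\Gamma)(x_{k-1})+\Delta_k+p_k$$
*for all $k$, where $\|\Delta_k\|\le C\sqrt{\alpha_2}$ and $\|\sum_{j\le k}\eta_jp_j\|\le\varpi$.*

*Proof.* Choose a large even window length $N$, depending on $\beta_1,\beta_2$. For $k>N$, condition on $\mathcal F_{k-N}$ and freeze $x=x_{k-N}$. Within the window, the iterate moves by at most $CN\bar\eta$, which we take below $\alpha_1\alpha_2$. We drop the coordinate index.

*Accumulator.* Monotonicity gives $(v-\bar v)(\Psi(x,v)-v)\le-(v-\bar v)^2$. Since $v_j=v_{j-1}+\alpha_2(\chi_jg_j^2-v_{j-1})$,
$$\mathbb E(v_j-\bar v)^2\le(1-2\alpha_2)\,\mathbb E(v_{j-1}-\bar v)^2+C\alpha_2^2 .$$
For large $N$, this gives $\mathbb E(v_j-\bar v)^2\le C\alpha_2$ throughout the second half of the window.

*Its derivative.* In that half, the density bound shows that $\chi_j$ differs from $\operatorname{sign}(g_j(x)^2-\bar v)$ with probability $O(\sqrt{\alpha_2})$. Up to an $L^1$ error of this order, $q_k$ is therefore a geometric average of bounded i.i.d. terms with mean $\bar q$. That average has variance $O(\alpha_2)$. Thus $\mathbb E\|q_k-\bar q\|\le C\sqrt{\alpha_2}$.

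*Signs.* Build the frozen momentum from the same last $N$ samples and independent earlier ones. It differs from $m_k$ by $O(N\bar\eta+\beta_1^N)$. By the density bounds, $\operatorname{sign}m_k$ and $\operatorname{sign}g_k$ equal their frozen versions except with probability $O(\alpha_2)$.

*Conditional mean.* On $\{v_k\ge\bar v/2\}$, the pair $Y_k=(u_k,\Gamma_k)$ is bounded by $C$. Given the signs, it is $C$-Lipschitz there in $(g_k,v_k,q_k,\beta_2^k)$. The complement has probability $O(\alpha_2)$, so it contributes $O(\sqrt{\alpha_2})$ by (3). Hence
$$\big\|\mathbb E[Y_k\mid\mathcal F_{k-N}]-(\bar u,\bar\Gamma)(x_{k-N})\big\|\le C\sqrt{\alpha_2}.$$
For small $\bar\eta$, we may replace $x_{k-N}$ by $x_{k-1}$.

*Fluctuations.* Put $\tilde p_k=Y_k-\mathbb E[Y_k\mid\mathcal F_{k-N}]$ for $k>N$. For $k\le N$, put $\tilde p_k=Y_k-(\bar u,\bar\Gamma)(x_{k-1})$. These first terms contribute at most $K\bar\eta$ to any weighted sum. Along each residue class modulo $N$, the remaining terms are bounded martingale differences.

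Split time into consecutive blocks whose learning rates sum to a number in $[1,2]$, with possibly one lighter final block. Let $\varpi'=\min(\varpi/3,\sqrt{\alpha_2})$. Within a block, $\sum\eta_k^2\le2\max\eta_k$. By the maximal Azuma inequality, all partial sums of $\eta_k\tilde p_k$ in that block are at most $\varpi'$, except with probability $Ke^{-1/(K\max\eta_k)}$. A union bound gives (1).

Finally, in each complete block, move the $\eta$-weighted mean of $\tilde p_k$ into $\Delta_k$. This mean is at most $\varpi'$. The remainder $p_k$ has weighted sum zero over each complete block, and all its partial sums are at most $3\varpi'$. ∎

### B.3 Long Momentum Windows

**Lemma B.3.** *Fix $r\in(0,1)$. There is a matrix $B$, depending only on the sample law and $\varepsilon$, such that for small $\alpha_1$ and $x\in\mathcal B$,*
$$\langle\bar Hx,\bar u(x)\rangle\ge cr\|x\|\qquad\text{if }\|x\|\ge r\kappa,\tag{4}$$
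$$\bar\Gamma(x)=\kappa\mathbf M+\operatorname{diag}(\bar u(x))B+O(r\kappa)\qquad\text{if }\|x\|=O(r\kappa).\tag{5}$$

*Proof.* Put $z_i=(\bar Hx)_i/(\tau\sigma_i(x))$. Then
$$m_i=\alpha_1g_i+\beta_1\tau\sigma_i(x)(z_i+S).$$
Here $S$ is independent of the current sample. It is a sum of standardized copies of $g_i$ with weights $\alpha_1\beta_1^j/\tau$, $j\ge0$.

As $\alpha_1\to0$, the density of $S$ converges to the standard normal density, uniformly in its argument and in $x$. To see this, let $\psi$ be the characteristic function of one standardized copy. Bounded support and bounded density give $|\psi(t)|\le e^{-c\min(t^2,1)}$ and $\int|\psi|^2\le C$. The first $\ell=\lceil1/\alpha_1\rceil$ weights are comparable to $\ell^{-1/2}$. The characteristic function of $S$ therefore has modulus at most $e^{-ct^2}$ for $|t|\le\sqrt\ell$. By Cauchy–Schwarz on two factors, its modulus integrates to at most $C\sqrt\ell e^{-c\ell}$ elsewhere. Lyapunov's central limit theorem and Fourier inversion give the claim.

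Let $\Phi$ be the normal distribution function. Since $2\alpha_1/(\beta_1\tau\sqrt{2\pi})\sim\kappa$, we obtain uniformly
$$\mathbb E[\operatorname{sign}m_i\mid H,\xi,\zeta]=s_i+\frac{\kappa e^{-z_i^2/2}}{\sigma_i(x)}g_i+o(\kappa),\tag{6}$$
where $s_i=\mathbb E\operatorname{sign}(z_i+S)=2\Phi(z_i)-1+o(1)$.

In particular, $\bar u_i=w_i\mathbb E|g_i|\,(2\Phi(z_i)-1)+o(1)$. Each main term has the sign of $(\bar Hx)_i$. If $\|x\|\ge r\kappa$, the largest coordinate of $\bar Hx$ has $|z_i|\ge cr$, because $\kappa$ and $\tau$ are comparable. This proves (4).

Next, insert (6) into the definitions of $\bar u_i$ and $\bar\Gamma_i$, and eliminate $s_i$ between them:
$$\bar\Gamma_i=\bar u_iB_i(x)+\frac{\kappa e^{-z_i^2/2}w_i}{\sigma_i(x)}\,\mathbb E\left[\left(|g_i|-\frac{\mathbb E[g_i|g_i|]}{\mathbb E|g_i|}\operatorname{sign}g_i\right)R_i\right]+o(\kappa),$$
$$B_i(x)=\frac{\mathbb E[\operatorname{sign}(g_i)R_i]}{\mathbb E|g_i|}-\frac{w_i\bar q_i}{2\sqrt{\bar v_i}}.$$
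If $\|x\|=O(r\kappa)$, then $z_i=O(r)$. Apart from $\bar u_i$ and the exponential, all coefficients are $C$-Lipschitz in $x$. Evaluating them at zero gives (5), with $B=B(0)$. ∎

### B.4 Proof of Theorem 2.3

We use one deterministic change of variables.

**Lemma B.4.** *Suppose $\mathbf J_k=(I-\eta_kG_k)\mathbf J_{k-1}$ and $\|G_k\|,\|p_k\|\le L$ for $k>k_0$. Suppose also that $P_k=\sum_{k_0<j\le k}\eta_jp_j$ has norm at most $s\le1/2$. Then $(I+P_k)\mathbf J_k$ satisfies a recursion of the same form, with generator within $6Ls$ of $G_k-p_k$.*

*Proof.* Direct multiplication shows that the new generator is $(G_k-p_k+P_kG_k)(I+P_{k-1})^{-1}$. ∎

Fix a small $r$, to be specified in Step 3. Choose $\gamma$ so that Lemma B.3 applies and $\|\Delta_k\|\le r^2\kappa$. This is possible because $\sqrt{\alpha_2}\le\sqrt{\gamma\alpha_1}$. Then choose $\varpi$ small and work on the event of Lemma B.2. Superscripts $u$ and $\Gamma$ denote the two components of $\Delta_k$ and $p_k$.

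**Step 1: the iterates.** The sequence $\hat x_k=x_k+\sum_{j\le k}\eta_jp_j^u$ stays within $\varpi$ of $x_k$, and
$$\hat x_k=\hat x_{k-1}-\eta_k(\bar u(x_{k-1})+\Delta_k^u).\tag{7}$$
If $x_{k-1}\in\mathcal B$ and $\|x_{k-1}\|\ge r\kappa$, then (4) gives
$$f(\hat x_k)-f(\hat x_{k-1})\le-\eta_k\big((cr-Cr^2)\|x_{k-1}\|-C\varpi-C\bar\eta\big)\le-cr^2\kappa\eta_k .$$
If instead $\|x_{k-1}\|<r\kappa$, then $f(\hat x_k)\le Cr^2\kappa^2$. By induction,
$$f(\hat x_k)\le\max\{f(x_0)-cr^2\kappa t_k,\ Cr^2\kappa^2\}.$$
The projection therefore never acts. Moreover, $x_k$ and $\hat x_k$ are $O(r\kappa)$ from an index $k_0$ with $t_{k_0}\le K$ onward. This proves conclusion 1.

**Step 2: removing the fluctuations.** Apply Lemma B.4 to the recursion of Lemma B.1, with $p_k^\Gamma$. Here $L=O(\alpha_2^{-3/2})$ does not depend on $\varpi$. For small $\varpi$ and $\bar\eta$, the new generator is $\bar\Gamma(x_{k-1})+O(r\kappa)$, which is bounded by $C$.

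Apply the lemma again with $\operatorname{diag}(\bar u(x_{k-1})+\Delta_k^u)B$. By (7), its weighted partial sums are $\operatorname{diag}(\hat x_{k_0}-\hat x_k)B=O(r\kappa)$. Using (5), we obtain $\hat{\mathbf J}_k=(I+O(r\kappa))\mathbf J_k$ with
$$\hat{\mathbf J}_k=\big(I-\kappa\eta_k(\mathbf M+O(r))\big)\hat{\mathbf J}_{k-1}.\tag{8}$$
All error matrices have zero last row. Since $t_{k_0}\le K$, both $\mathbf J_{k_0}$ and its inverse are bounded by $K$.

**Step 3: growth and limits.** Write $\lambda=\lambda(M)$ and $h=\kappa\eta_k$. Fix $0<\omega<\delta/8$ such that $7\omega$ is below every positive gap between real parts of eigenvalues of $M$. In a rescaled complex Schur basis, $M$ is diagonal up to an error of norm $\omega$. Choose $r$ so small that the total error in the upper-left block of (8) is at most $2\omega$ in this basis.

Each step then multiplies norms by at most $1-h(\lambda-3\omega)$. This gives the upper bound in conclusion 2.

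For the lower bound, split a vector as $(z',z'')$, where $z'$ collects the coordinates whose eigenvalues have real part $\lambda$. If $\|z''\|\le\|z'\|$, one step gives
$$\|z'_{\rm new}\|\ge(1-h(\lambda+3\omega))\|z'\|\ge\|z''_{\rm new}\|.$$
The second inequality uses the gap and the smallness of $h$. This cone is therefore invariant. Since $J_{k_0}$ has a bounded inverse, it maps some unit vector into the cone with norm at least $1/K$. The lower bound follows, with constant prefactors absorbed once $t_k$ is large.

Finally, suppose $\lambda>0$ and take also $\omega<\lambda/6$. By the last column of (8), $\hat T_k+M^{-1}b$ is multiplied at each step by a matrix of norm at most $1-h\lambda/2$, and receives an error $O(hr)$. It eventually lies within a multiple of $r$ of zero, where the multiple depends only on the problem and the chosen basis. Decreasing $r$ proves conclusion 3. ∎

### B.5 Proof of Proposition 2.4

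For Adam, $u_k=\hat m_k/(\sqrt{\hat v_k}+\varepsilon)$ and $\chi_k=1$. In $\Gamma_{k,i}$, the term $\operatorname{sign}(g_{k,i}m_{k,i})R_{k,i}$ becomes
$$\frac{\alpha_1}{1-\beta_1^k}\sum_{j\le k}\beta_1^{k-j}R_{j,i}.$$
Cauchy–Schwarz gives $m_k^2\le(\alpha_1/\alpha_2)v_k$. Thus (3) persists, up to an extra factor $(1-\beta_1^k)^{-1}$ in the bound on $\Gamma_k$. The proof of Lemma B.1 applies to both geometric sums.

The proof of Lemma B.2 applies with $\bar v_i=\mathbb Eg_i^2$ and no signs to compare. It gives
$$\bar u_i=w_i(\bar Hx)_i,\qquad\bar\Gamma_i=w_i\mathbb ER_i+O(\|x\|).$$
Hence (4) and (5) hold with $\kappa=1$ and $B=0$, and Section B.4 applies. Lastly, $M=W\bar H$ is similar to the positive definite matrix $W^{1/2}\bar HW^{1/2}$, and $M^{-1}b=\bar H^{-1}\mathbb E\zeta$. ∎

## C Spectrum of the Effective Hessian

### C.1 Proof of Proposition 3.2

The diagonal entries of $M$ are positive, which settles $d=1$. For $d=2$, Hölder's inequality gives
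$$\big|\mathbb E[\phi(a_1)a_2]\,\mathbb E[\phi(a_2)a_1]\big|<\mathbb E|a_1|^3\,\mathbb E|a_2|^3.$$
The inequality is strict because the columns are not proportional. So $M$ has positive trace and positive determinant, and $\lambda(M)>0$.

For the displayed design, $\det A=-1$ and $\det\phi(A)=15$. Thus $\det M<0$, and $M$ has a negative real eigenvalue. ∎

### C.2 Reductions

From here on, constants are independent of $n$, and "w.h.p." means with probability tending to one. Set
$$X=A/\sqrt{n\mathbb Ea^2},\qquad Y=\phi(A)/\sqrt{n\mathbb Ea^4},\qquad M_0=Y^\top X.$$
The pairs $(X_{\ell i},Y_{\ell i})$ are i.i.d. and centered, with variances $1/n$ and correlation $\rho>0$.

We use the Marchenko–Pastur and Bai–Yin theorems (Bai & Silverstein, 2010). The spectral distribution of $X^\top X$ tends to the Marchenko–Pastur law $\mu$, which satisfies $\int s^{-1}\mathrm d\mu=1/(1-\nu)$. The singular values of $X$ and $Y$ lie in $[c,3]$ w.h.p.

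The entries of $D$ converge in probability, uniformly, to one positive constant. Indeed, $\sigma_i^2$ is an average of $n$ i.i.d. variables. So is $\mathbb E[\xi_i^2\operatorname{sign}(\xi_i^2-v)\mid A]-v$ for each fixed $v$. Fourth-moment bounds give probability $O(n^{-2})$ for a deviation of any fixed size. The second expression is strictly decreasing in $v$, so it suffices to control it just above and just below the population root. A union bound over $i$ completes the argument.

After rescaling by a positive constant, we may therefore assume
$$M=D'M_0,\qquad D'\text{ diagonal},\qquad\|D'-I\|=o_P(1).\tag{9}$$
We will work with the linearization
$$L_z=\begin{pmatrix}I_n&X\\Y^\top&zI_d\end{pmatrix},$$
whose Schur complement is $z-M_0$.

### C.3 Stability When $\nu<\rho^2$

We use the sharp concentration theorem of Brailovskaya & van Handel (2024, Section 2.3.2). Let $S=Z_0+\sum_jZ_j$ be self-adjoint of size $N$, with $Z_0$ deterministic and the $Z_j$ independent, centered and of norm at most $R$. Put $\sigma^2=\|\mathbb E(S-Z_0)^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $S$. With probability at least $1-2Ne^{-t}$, every eigenvalue of $S$ is within
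$$C\big(\sqrt{v\sigma}(\log N)^{3/4}+v\sqrt t+R^{1/3}\sigma^{2/3}t^{2/3}+Rt\big)$$
of the spectrum of $S_{\rm free}$. Here $S_{\rm free}$ has jointly semicircular entries with the same mean and covariance as $S$.

Fix $z$ with $\operatorname{Re}z\le0$, and apply this theorem to the self-adjoint dilation of $L_z$. First condition all entries of $A$ to have modulus at most $\log^2n$. This event holds w.h.p., and conditioning preserves independence and symmetry. Renormalizing the variances changes $L_z$ by $o_P(1)$ in norm and $\rho$ by $o(1)$. Now
$$\sigma=O(1),\qquad v=O(n^{-1/2}),\qquad R=O(n^{-1/2}\log^4n).$$
With $t=3\log n$, the error tends to zero. It remains to bound the inverse of the free model of $L_z$. In this calculation, $\nu=d/n$ and $\rho$ denote their finite-$n$ values.

On the full Fock space, creation operators satisfy $l(\mathsf a)^*l(\mathsf b)=\langle\mathsf a,\mathsf b\rangle$. Choose unit vectors $\mathsf a_{\ell i},\mathsf b_{\ell i}$ with inner product $\rho$, orthogonal for different pairs $(\ell,i)$. Let $\mathcal C$ have the off-diagonal blocks
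$$\mathcal C_{12}=n^{-1/2}[l(\mathsf a_{\ell i})]_{\ell,i},\qquad\mathcal C_{21}=n^{-1/2}[l(\mathsf b_{\ell i})]_{i,\ell},$$
and zero diagonal blocks. Define $\mathcal A$ in the same way with $l^*$ in place of $l$. The free model is $\operatorname{diag}(I,zI)+\mathcal A+\mathcal C$, and the creation relation gives
$$\mathcal A_{12}\mathcal C_{21}=\rho\nu I,\quad\mathcal A_{21}\mathcal C_{12}=\rho I,\quad\|\mathcal C_{12}\|=\|\mathcal A_{21}\|=1,\quad\|\mathcal C_{21}\|=\|\mathcal A_{12}\|=\sqrt\nu.$$

The two solutions of
$$z=\rho(1+\nu+\omega^{-1}+\nu\omega)$$
have product $1/\nu$, so one satisfies $|\omega|\le\nu^{-1/2}$. Since $\operatorname{Re}z\le0$, it also satisfies $|\omega|^{-1}+\nu|\omega|\ge1+\nu$. This forces $|\omega|\le1$.

Put $k_1=1+\nu\omega$, $k_2=\omega/(\rho k_1)$ and $\Lambda=\operatorname{diag}(k_1I_n,k_2I_d)$. Then $k_1^{-1}+\rho\nu k_2=1$ and $k_2^{-1}+\rho k_1=z$. Consequently
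$$\operatorname{diag}(I,zI)+\mathcal A+\mathcal C=(I+\mathcal A\Lambda)\,\Lambda^{-1}(I+\Lambda\mathcal C).$$
The matrix $\Lambda$ is bounded, and
$$\|(\mathcal A\Lambda)^2\|,\ \|(\Lambda\mathcal C)^2\|\le|k_1k_2|\sqrt\nu\le\sqrt\nu/\rho<1.$$
Neumann series now bound the inverse of the free model by a constant independent of $z$.

Since $(z-M_0)^{-1}$ is a block of $L_z^{-1}$, we get $s_{\min}(M_0-z)\ge c$ w.h.p. for each fixed $z$. A finite net, together with $\|M_0\|\le9$, extends this to the whole closed left half-plane with a smaller $c$. By (9), the same holds for $M$. Every eigenvalue of $M$ is then at distance at least $c$ from that half-plane, so $\lambda(M)\ge c$. ∎

### C.4 Instability When $\nu>\rho^2$

We show that the determinant is too large for a stable matrix.

**Lemma C.1.** *If $\nu>\rho^2$, there is $\vartheta>0$ such that, in probability,*
$$\frac1d\log|\det M|\longrightarrow\int\log(\rho s)\,\mathrm d\mu(s)+\vartheta.$$

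*Proof of instability, given the lemma.* Expand $d^{-1}\operatorname{tr}M_0^k$ over closed walks on the row–column bipartite graph, as in the moment proof of the Marchenko–Pastur law. Only walks that traverse a tree with each edge used twice contribute to the limiting mean, and the variance tends to zero by the same count. Each tree edge is used once through $X$ and once through $Y$, so it contributes $\rho/n$. With (9), this gives
$$\frac1d\operatorname{tr}M^k\longrightarrow\int(\rho s)^k\,\mathrm d\mu(s)\qquad\text{in probability}.$$

Fix $\delta>0$. On the convex compact set $\{|z|\le10,\ \operatorname{Re}z\ge-\delta\}$ we have $|z|\le|z+2\delta|$. By Runge's theorem, $\log(z+2\delta)$ is a uniform limit of polynomials on this set. Hence, on the event $\lambda(M)\ge-\delta$,
$$\frac1d\log|\det M|\le\int\log(\rho s+2\delta)\,\mathrm d\mu(s)+o_P(1).$$
For small $\delta$, Lemma C.1 forces the probability of that event to tend to zero. ∎

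*Proof of Lemma C.1.* Define
$$F(t)=\frac1{2d}\log\det(L_0^\top L_0+t^2I).$$
By (9), $d^{-1}\log|\det M|=F(0)+o_P(1)$. A tilde denotes the corresponding object when the pairs $(X_{\ell i},Y_{\ell i})$ are Gaussian with the same covariance. Block elimination shows that the ordered singular values of $L_0$ are w.h.p. within constant factors of those of $\operatorname{diag}(I,M_0)$. The same holds in the Gaussian model.

**Step 1: small singular values in the Gaussian model.** Write $\tilde Y=\rho\tilde X+\sqrt{1-\rho^2}Z$, with $Z$ an independent copy of $\tilde X$. Let $\tilde X=US$ be the polar decomposition. Then
$$\tilde M_0=VS,\qquad V=\rho S+G,$$
where $G=\sqrt{1-\rho^2}Z^\top U$ is independent of $S$ and has i.i.d. $\mathcal N(0,(1-\rho^2)/n)$ entries.

Let $s_1\le\dots\le s_d$ be the singular values of $V$. Delete $k$ rows, where $2\le k\le d/2$. For the remaining matrix, the sum of inverse squared singular values equals the sum of inverse squared distances from each row to the span of the others (Tao & Vu, 2010). Given $S$ and the other rows, each squared distance stochastically dominates $(1-\rho^2)\chi^2_{k+1}/n$. The sum therefore has mean at most $Cn^2/k$. By interlacing, it is at least $ks_{2k}^{-2}$.

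It follows that $\mathbb Es_j^{-1/2}\le C\sqrt{n/j}$ for $j\ge4$. The same identity with no rows deleted, and a union bound on the distances, give $s_1^{-1}=O_P(n^2)$. Thus $d^{-1}\sum_js_j^{-1/2}=O_P(1)$. Since $\log(1+t^2/s^2)\le C\sqrt{t/s}$, we obtain, uniformly in $t$,
$$0\le\tilde F(t)-\tilde F(0)=O_P(\sqrt t).\tag{10}$$
The same bound holds with $V$ in place of $\tilde L_0$.

**Step 2: the Gaussian determinant.** Put $\varsigma=\nu(1-\rho^2)$, and let $\mu'$ be the law of $\rho^2s$ for $s\sim\mu$. The square case of the information-plus-noise theorem (Dozier & Silverstein, 2007) states that $V^\top V$ has a deterministic limiting spectral law. Its Stieltjes transform $h(t)$ at $-t^2$ satisfies
$$h=\int\frac{\mathrm d\mu'(s)}{s/(1+\varsigma h)+t^2(1+\varsigma h)}.$$
With $w=t(1+\varsigma h)$, this becomes
$$\varsigma\int\frac{\mathrm d\mu'(s)}{s+w^2}=1-\frac tw.\tag{11}$$
It follows that
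$$\lim\frac1d\log\det(V^\top V+t^2I)=\int\log(s+w^2)\,\mathrm d\mu'(s)-\frac{(w-t)^2}{\varsigma}.\tag{12}$$
Indeed, by (11) both sides have derivative $2th(t)$, and both equal $2\log t+o(1)$ as $t\to\infty$.

The hypothesis $\nu>\rho^2$ is equivalent to
$$\varsigma\int s^{-1}\,\mathrm d\mu'=\frac{\nu(1-\rho^2)}{\rho^2(1-\nu)}>1.$$
So there is a unique $w_0>0$ at which the left side of (11) equals one. Equation (11) gives $w>w_0$, and hence $w\to w_0$ as $t\to0$. The limit of (12) exceeds $\int\log s\,\mathrm d\mu'$ by
$$2\vartheta=\int_0^{w_0^2}\left(\int\frac{\mathrm d\mu'(s)}{s+u}-\frac1\varsigma\right)\mathrm du>0.$$
Step 1 justifies exchanging the limits in $t$ and $n$. Adding $d^{-1}\log\det S\to\frac12\int\log s\,\mathrm d\mu$ yields
$$\tilde F(0)\longrightarrow\int\log(\rho s)\,\mathrm d\mu+\vartheta .$$

**Step 3: a polynomial bound on $M_0^{-1}$.** On each orthant, every principal minor of $M_0$ is a polynomial in the entries of $A$. It is nonzero near a signed identity matrix padded with zero rows. All principal submatrices are therefore invertible almost surely.

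Let $x,y$ be the $k$th columns of $X,Y$, and let $X',Y'$ contain the other columns. The matrix
$$Q=I-X'(Y'^\top X')^{-1}Y'^\top$$
is nonzero and independent of $(x,y)$. The vector $Qx$ lies in the range of $X$, and $Y'^\top Q=0$. Hence the $k$th column of $XM_0^{-1}$ is $Qx/(y^\top Qx)$.

Let $q=|Q_{\ell\ell'}|$ be the largest entry of $Q$ in modulus, and let $\mathbf a$ be the $k$th column of $A$. On either half-line of $\mathbf a_\ell$, the quantity $\phi(\mathbf a)^\top Q\mathbf a$ is a polynomial of degree at most three in $\mathbf a_\ell$. Up to sign, its cubic and quadratic coefficients are $Q_{\ell\ell}$ and $\sum_{j\ne\ell}Q_{\ell j}\mathbf a_j$. By the density bound, one of these has modulus at least $n^{-2}q$, except with probability $O(n^{-2})$.

By Remez's inequality, such a polynomial has modulus below $n^{-11}q$ on a subset of $[-n,n]$ of measure at most $Cn(n^{-9})^{1/3}=Cn^{-2}$. Also $|\mathbf a_\ell|>n$ has exponentially small probability. Thus $|y^\top Qx|\ge cn^{-12}q$, except with probability $O(n^{-2})$. Since $\|Q\|\le nq$, a union bound over $k$ gives
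$$s_{\min}(L_0)\ge n^{-C}\qquad\text{w.h.p.}\tag{13}$$

**Step 4: comparison.** If $\mathcal H$ is the self-adjoint dilation of $L_0$, then $F(t)=(2d)^{-1}\log|\det(\mathcal H-\mathrm it)|$. By the resolvent identity, partial derivatives of order $j\le3$ in one pair $(X_{\ell i},Y_{\ell i})$ are at most $C/(nt^j)$.

Replace the $nd$ pairs by Gaussian pairs one at a time. The first two moments match and the third absolute moments are $O(n^{-3/2})$, so Taylor's formula gives
$$|\mathbb EF(t)-\mathbb E\tilde F(t)|\le Cn^{-1/2}t^{-3}.$$
The Efron–Stein inequality bounds both variances by $C/(nt^2)$. Taking $t=n^{-1/12}$, we get $F-\tilde F=O_P(n^{-1/4})$ at both $t$ and $2t$.

For $s\ge n^{-C}$, treating $s\le t$ and $s>t$ separately gives
$$\log\left(1+\frac{t^2}{s^2}\right)\le C\log n\cdot\log\frac{s^2+4t^2}{s^2+t^2}.$$
Sum this over the singular values of $L_0$. By (13) and (10),
$$0\le F(t)-F(0)\le C\log n\,\big(F(2t)-F(t)\big)=O_P(n^{-1/24}\log n).$$
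Hence $F(0)-\tilde F(0)\to0$ in probability. With Step 2, this proves Lemma C.1 and completes the proof of Theorem 3.3. ∎
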